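# Worst-Case Bit Rates for Decentralized Control with Asymmetric One-Step Delayed Information Sharing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study finite-horizon two-player LQG control of nested plants in which Player 1 sends to Player 2 over a unit-delay link and receives nothing back. Nayyar, Kalathil and Jain solved this problem for a link of unlimited rate. We ask how many bits per step retain a fraction $1-\varepsilon$ of the saving that such a link gives over the best linear law without it. For state feedback, in the worst case over plants and costs, the answer is governed by the mutual information $\mathcal I$ between the two subsystem disturbances. For any $r$ prescribed canonical correlations, we construct stable plants with subsystems of dimensions $2r$ and $3r$ showing that $(1-\varepsilon)\mathcal I$ bits are necessary, even for nonlinear laws and variable-length codes. Conversely, $\mathcal I+O(n\log(2/\varepsilon))$ bits suffice whenever the subsystems have dimension at most $n$. Thus no finite rate works for all plants of a given small size. If the delay is removed, or an instantaneous unlimited return link is added, the term $\mathcal I$ disappears.

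## I. Introduction

Controllers in a networked system coordinate by exchanging observations. Explicit solutions of decentralized control problems usually assume that these arrive late but exactly, whereas a real link carries finitely many bits. It is therefore useful to know what rate makes the idealized solution a reliable guide.

The linear theory rests on Radner's work on teams [2] and on the partially nested structures of Ho and Chu [4], which exclude Witsenhausen's counterexample [3]. Write $(d_{12},d_{21})$ for the delays from Player 1 to Player 2 and back. The $(1,1)$ pattern was solved in [5] and the $(0,\infty)$ pattern in [6]. Lamperski and Lessard [7] treated state feedback on general graphs with independent subsystem noises. Nayyar, Kalathil and Jain [1] solved the $(1,\infty)$ and $(1,0)$ patterns with correlated noises. All of these works transmit real numbers exactly, as does recent work on choosing which observations to share [8].

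Rate limits are best understood for a single controller [9]. Sabag et al. [10] characterized the least directed information needed when that controller has side information, which lowers the requirement. Grover and Sahai [11] added a finite-rate link to Witsenhausen's problem. The closest source coding problem is Steinberg's common reconstruction [12], extended in [13], where sender and receiver must agree on the estimate. Those two works use long blocks and so have no deadline. We know of no earlier bound on the rate needed to approach the performance of [1] uniformly over plants.

We show that the unlimited-rate assumption of [1] cannot be replaced by any fixed rate. For every number of bits, there is a stable five-state plant on which the unlimited link removes 99% of the cost while that many bits per step remove at most 1%. The rate needed in the worst case is essentially $\mathcal I=I(v_1(t);v_2(t))$. It therefore grows as the players' disturbances become more alike.

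Table I summarizes the results. The term $\mathcal I$ requires three features of the model in [1] at once: correlated noise, the unit delay, and the missing return link.

**Table I.** Bits per step for recovering a fraction $1-\varepsilon$ of the link's value on every instance, under state feedback.

| $(d_{12},d_{21})$ | Restrictions | Necessary | Sufficient |
|---|---|---|---|
| $(1,\infty)$ | nested plant | $(1-\varepsilon)\mathcal I$ | $\mathcal I+\ell_\varepsilon$ |
| $(1,\infty)$ | block diagonal plant, cost condition numbers at most $\kappa$ | $(1-\varepsilon-o(1))\frac r2\log_2\ln\kappa$ | $\frac r2\log_2\ln\kappa+\ell_\varepsilon$ |
| $(1,\infty)$ | nested plant, independent noises | | $\ell_\varepsilon$ |
| $(0,\infty)$ | nested plant | | $\ell_\varepsilon$ |
| $(1,0)$ | none | | $\ell_\varepsilon$ |

Here $\ell_\varepsilon=O(n\log(2/\varepsilon))$, and $r$ is the rank of the noise cross-covariance. The lower bounds use $n=3r$. Our hard instances have very ill-conditioned costs. The second row shows that this is unavoidable for block diagonal plants.

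Several tools are borrowed. The lower bound uses the fact that variables with a positive joint density have no common part [14], and the relation between information and estimation error [15], [16]. The upper bounds use quantization of innovations [17], modulo coding [18] and dithering [19].

## II. The $(1,\infty)$ information sharing pattern

### State-feedback case

The plant and cost are those of [1], with the noise index shifted by one and the initial state distributed like the noise:

$$
x(t+1)=\begin{bmatrix}A_{11}&0\\A_{21}&A_{22}\end{bmatrix}x(t)+\begin{bmatrix}B_{11}&0\\B_{21}&B_{22}\end{bmatrix}u(t)+v(t+1),\qquad x(0)=v(0),
$$

$$
J=\mathbb E\Big[\sum_{t=0}^{N-1}\big(x(t)'Qx(t)+u(t)'Ru(t)\big)+x(N)'Sx(N)\Big].
$$

The $v(t)$ are independent $\mathcal N(0,V)$ vectors, $Q,R,S,V$ are positive definite, and $N\ge2$. Let $n_i=\dim x_i$ and $n=\max(n_1,n_2)$. We write $|\cdot|$ for the Euclidean norm and $\|z\|^2=\mathbb E|z|^2$.

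The players share a random seed $\xi$, independent of the noise. At each time $t\le N-2$, Player 1 sends a binary word $m(t)$. The information structure is

$$
\mathcal F_1(t)=\{x_1(0:t),\xi\},\qquad \mathcal F_2(t)=\{x_2(0:t),m(0:t-1),\xi\}.
$$

Inputs and messages are arbitrary measurable functions of this information. We use two rate constraints.

- A law has *fixed rate* $\ell$ if all words have the same length, at most $\ell$.
- It has *average rate* $\ell$ if the expected total length is at most $(N-1)\ell$. Each word must belong to a prefix-free code, which may depend on $\xi$ and on earlier words. A code may consist of the empty word alone.

Let $J^*$ be the optimal cost with the unlimited link of [1], which gives Player 2 access to $x_1(0:t-1)$. Let $J^0$ be the infimum of the cost over linear laws without the link. For block diagonal $A$ and $B$, nonlinear laws cannot improve on $J^0$ [4]. We consider instances with $J^0>J^*$, and say that a law with cost $J$ *recovers the fraction*

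$$
\frac{J^0-J}{J^0-J^*}.
$$

Separate invertible linear changes of coordinates turn $v_1(t)$ and $v_2(t)$ into standard Gaussian vectors $a(t)$ and $b(t)$ whose only nonzero cross-correlations are $\mathbb E[a_ib_i]=\rho_i\in(0,1)$, for $i\le r=\operatorname{rank}V_{12}$. These are the canonical correlations. Table II collects the notation.

**Table II.** Notation.

| Symbol | Meaning |
|---|---|
| $\delta_i$, $\delta$ | $\sqrt{1-\rho_i^2}$ and $\min_i\delta_i$ |
| $\mathcal I$ | $I(v_1(t);v_2(t))=\sum_i\log_2(1/\delta_i)$ |
| $\pi_i$ | $\log_2(1/\delta_i)/\mathcal I$ |
| $\mathcal E(q)$ | $\mathbb E\operatorname{Var}(q\mid b)$ |
| $\ell_\varepsilon$ | $n(2\log_2(1/\varepsilon)+c_0)$, where $0<\varepsilon<1$ and $c_0$ is a large absolute constant |

#### 1) A lower bound on the rate

**Theorem 1.** *Let $\rho_1,\dots,\rho_r\in(0,1)$, $\eta>\max_i\delta_i^2/\rho_i^2$ and $\zeta>0$. There is a time-invariant instance with these canonical correlations, with $n_1=2r$, $n_2=3r$, block diagonal $A$ and $B$, and $A^3=0$, such that for every $N\ge2$,*

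$$
\Big|\frac{J^0}{N-1}-1\Big|\le\zeta,\qquad \Big|\frac{J^*}{N-1}-\frac{\eta}{\eta+1}\Big|\le\zeta .
$$

*Moreover, for every $\ell\ge0$, every law of average rate $\ell$ satisfies*

$$
\frac{J}{N-1}\ge\frac{\eta}{\eta+\ell/\mathcal I}-\zeta. \tag{1}
$$

The plant can be pictured as two production lines whose parts must match. Player 2 can adjust its part cheaply before the message arrives, and expensively afterwards. A large mismatch penalty forces the final position to be nearly a function of the message alone. To avoid a costly late adjustment, the possible positions must then be spaced as finely as Player 2's prediction error $\delta_i$. Naming one takes about $\log_2(1/\delta_i)$ bits.

Two lemmas make this precise. In both, $(a,b)$ is one canonical pair in $\mathbb R^r\times\mathbb R^r$, $M$ is any function of $a$, and $\theta=I(M;b)/\mathcal I\in[0,1]$. The vectors $h=h(a)$, $g=g(b)$ and $k=k(b,M)$ are square integrable with values in $\mathbb R^r$.

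**Lemma 1.** *For $T\ge\sqrt r$, put $\omega=e^{2T^2/\delta^2}\|h-k\|+2\|a\mathbf 1_{|a|>T}\|$. Then*

$$
\sum_i\pi_i\frac{\mathcal E(a_i-h_i)}{\delta_i^2}\ge1-\theta-\frac{2\omega}{\delta}.
$$

Set $K_i=\eta\rho_i^2/\delta_i^2-1>0$, and define the adjustment cost

$$
G(g,k)=\sum_i\pi_i(1+K_i)\,\mathbb E\Big[\frac{(g_i-b_i)^2}{K_i}+(k_i-g_i)^2\Big].
$$

**Lemma 2.** *For each $\zeta>0$ there is $\Lambda\ge1$ such that, for all $M,h,g,k$,*

$$
G(g,k)+\Lambda\|k-h\|^2\ge\frac{\eta}{\eta+\theta}-\zeta .
$$

*For fixed $r,\eta,\zeta$, one can take $\ln\Lambda=O(\delta^{-2}\ln(2/\delta))$.*

Proofs not given in the text are collected in the Appendix.

**Corollary 1.** *Fix $\ell\ge0$ and $\varepsilon\in(0,1)$. The following instances exist, and each works for all $N\ge2$.*

*(a) For any $r\ge1$ prescribed canonical correlations, an instance with $n=3r$ on which no law of average rate $\ell$ recovers more than $\ell/\mathcal I+\varepsilon$.*

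*(b) A stable five-state instance with $J^*\le\varepsilon J^0$ on which every law of average rate $\ell$ has $J\ge(1-\varepsilon)J^0$.*

*Proof.* Put $\theta=\ell/\mathcal I$. As $\zeta\to0$, the bound on the recovered fraction given by Theorem 1 tends to $\theta(\eta+1)/(\eta+\theta)$. This tends to $\theta$ as $\eta\to\infty$, proving (a). For (b), take $r=1$, $\eta=\varepsilon/2$, $\rho_1$ close to 1 and $\zeta$ small. ∎

#### 2) A matching control law

**Theorem 2.** *For every instance, some law of fixed rate $\mathcal I+\ell_\varepsilon$ recovers at least $1-\varepsilon$.*

No stability assumption is needed, and the rate does not depend on $A,B,Q,R,S$ or $N$.

The construction starts from a linear law $u=Fx$ that does not use the link, with cost $J_F$. Here signals are stacked over time. Write a general input as $u=Fx+p$. The unlimited-rate optimum is linear [1], [4], so it has the form $p=Dv$. Call $\hat v$ a *surrogate* if, at each decision time, each player can compute $\hat v_i(t)$ whenever the unlimited link would have let it compute $v_i(t)$. The law $p=D\hat v$ can then be implemented.

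**Lemma 3.** *If a surrogate satisfies $\mathbb E(\hat v-v)(\hat v-v)'\preceq\varepsilon\,\mathbb Evv'$, then $p=D\hat v$ gives $J-J^*\le\varepsilon(J_F-J^*)$.*

Player 2 observes $v_2(t)$ only after the addition of $A_{21}x_1(t-1)+B_{21}u_1(t-1)$, which may be arbitrarily large. The next lemma removes such an offset at a rate independent of its size. For an integer $L\ge2$, let $f$ be the odd, $4L$-periodic, 1-Lipschitz triangle wave with $f(y)=y$ on $[-L,L]$.

**Lemma 4.** *Let $z$ be a standard Gaussian function of the noise. Suppose Player 1 knows $\varphi$ and Player 2 observes $\varphi+z$. Using a fresh dither from $\xi$, Player 1 can send one of $4L^2$ symbols from which Player 2 computes $f(z+\nu)$. Here $\nu$ is known to Player 1, uniform on $[-\frac1{2L},\frac1{2L}]$, and independent of the noise and of earlier dithers. For each value of $\nu$, the function $\psi(y)=f(y+\nu)-y$ satisfies*

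$$
\mathbb E\psi(z)^2+\mathbb E\dot\psi(z)^2=O(L^{-2}),
$$

*where $\dot\psi$ is its derivative and the constant is absolute.*

Together, Theorems 1 and 2 give a linear law for the worst case. Fix $r\ge1$ canonical correlations and a dimension $n\ge3r$. For each instance with these correlations and subsystems of dimension at most $n$, take the supremum of the fractions recovered at average rate $\ell$. Let $\Phi(\ell)$ be the infimum over these instances.

**Corollary 2.** *For $0\le\ell\le\mathcal I$ and an absolute constant $c_1$,*

$$
\frac{\ell}{\mathcal I+c_1n\log_2(2+\mathcal I)}\le\Phi(\ell)\le\frac{\ell}{\mathcal I}.
$$

*Proof.* The upper bound is Corollary 1(a). For the lower bound, let $\varepsilon=1/(2+\mathcal I)$. Use the seed to run the law of Theorem 2 with probability $\ell/(\mathcal I+\ell_\varepsilon)$. Otherwise send nothing and use a law with cost arbitrarily close to $J^0$. The claim follows from $(\mathcal I+\ell_\varepsilon)/(1-\varepsilon)\le\mathcal I+1+2\ell_\varepsilon$. ∎

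#### 3) Dependence on the conditioning of the cost

**Theorem 3.** *Consider instances with block diagonal $A$ and $B$, with $\operatorname{rank}V_{12}=r\ge1$, and with $Q,R,S$ of condition number at most $\kappa$, where $\kappa\ge3$.*

*(a) On every such instance, fixed rate $\frac r2\log_2\ln\kappa+\ell_\varepsilon$ suffices to recover $1-\varepsilon$.*

*(b) For fixed $r$ and $\varepsilon$, as $\kappa\to\infty$, there are such instances with $n=3r$ on which recovering $1-\varepsilon$ requires average rate at least $(1-\varepsilon-o(1))\frac r2\log_2\ln\kappa$.*

### Output-feedback case

Now let Player $i$ observe $y_i$ in place of $x_i$, where $y(t)=Cx(t)+w(t)$ and $C_{12}=0$. The noise $w$ is white and Gaussian, is independent of $v$, and has covariance $W\succ0$. Let $n_y=\dim y_1$.

Fix a linear law $u=Fy$ without the link. Let $y^o$ be its output sequence over times $0,\dots,N-1$, and put $\mathcal I_F=I(y_1^o;y_2^o)$.

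**Proposition 1.** *Some law satisfies $J-J^*\le\varepsilon(J_F-J^*)$ with expected total message length at most*

$$
\mathcal I_F+N\Big(1+\frac{n_y}{2}\log_2\frac3\varepsilon\Big).
$$

**Remark 1.** The lower bound also carries over. In the plant of Theorem 1, fix $N$, let $C$ be the identity, and let $W$ be a small multiple of the identity. Inequality (1) still holds, because state-feedback players could generate $w$ from $\xi$. The estimates of $J^0$ and $J^*$ hold with $2\zeta$ in place of $\zeta$, by the same observation and continuity of the cost of a fixed linear law. Data processing gives $\mathcal I_F\le N\mathcal I$. Hence the term $\mathcal I_F$ cannot be dropped.

## III. The $(1,0)$ information sharing pattern

In the second model of [1], $A$ and $B$ are unrestricted and Player 1 sees $x_2(t)$ immediately. We limit only the forward link, so $\mathcal F_1(t)=\{x(0:t),\xi\}$ and $\mathcal F_2(t)$ is unchanged. For comparison we also treat nested plants under the $(0,\infty)$ pattern, where $m(t)$ is sent and received at time $t$, for $t\le N-1$.

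In each case, $J^*$ refers to an unlimited forward link, and $J^0$ to linear laws without the forward link.

**Theorem 4.** *Under state feedback, in both the $(1,0)$ and the $(0,\infty)$ pattern, fixed rate $\ell_\varepsilon$ suffices to recover $1-\varepsilon$ on every instance, whatever the noise correlation.*

## IV. Future Work

We have not determined the best additive term in Theorem 2. For coupled plants, our upper bounds are measured against the best linear law without the link. We do not know whether they hold against nonlinear laws that signal through the plant. This qualification does not affect the lower bounds, whose plants are block diagonal. Extending Theorem 3(a) to all nested plants also remains open.

## Appendix: Proofs of Theorems and Lemmas

### Proof of Lemma 1

*Step 1: $h$ is nearly a function of $M$.* When $|a|\le T$, the conditional density of $b$ on the cube $[-\frac12,\frac12]^r$ is at least

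$$
(2\pi)^{-r/2}e^{-9T^2/(8\delta^2)}\ge e^{-4T^2/\delta^2}.
$$

Averaging over the cube gives a point $b_0$ with

$$
\big\|(h-k(b_0,M))\mathbf 1_{|a|\le T}\big\|\le e^{2T^2/\delta^2}\|h-k\|. \tag{2}
$$

*Step 2: degrading $b$.* For $s\ge1$, let $d_i(s)=\min(1,s\delta_i^2)$ and

$$
Y_i^s=\sqrt{1-d_i(s)}\,a_i+\sqrt{d_i(s)}\,Z_i,
$$

where $Z$ is an independent standard Gaussian vector. Then $(a,Y^1)$ has the law of $(a,b)$, and $Y^s$ is independent of $a$ for $s\ge\delta^{-2}$.

Expand a square-integrable $q(a)$ in orthonormal Hermite polynomials, with coefficients $\hat q_j$ indexed by $j=(j_1,\dots,j_r)$. Mehler's formula gives

$$
\mathbb E\operatorname{Var}(q\mid Y^s)=\sum_j\hat q_j^2\Big(1-\prod_i(1-s\delta_i^2)_+^{\,j_i}\Big),
$$

with $0^0=1$. Each factor is nonnegative, nonincreasing and convex on $s\ge0$. The product is therefore convex, and it equals 1 at $s=0$. So each bracket is concave and vanishes at 0, which yields

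$$
\mathbb E\operatorname{Var}(q\mid Y^s)\le s\,\mathcal E(q),\qquad s\ge1. \tag{3}
$$

*Step 3: estimating $a$.* Put $q_i=a_i-h_i$. Estimate $a_i$ by clipping $k_i(b_0,M)+\mathbb E[q_i\mid Y^s]$ to $[-T,T]$. On $|a|\le T$, the error is at most

$$
|h_i-k_i(b_0,M)|+\big|q_i-\mathbb E[q_i\mid Y^s]\big|.
$$

Elsewhere it is at most $2|a|$. By (2) and (3),

$$
\mathbb E\operatorname{Var}(a_i\mid M,Y^s)\le s\big(\sqrt{\mathcal E(q_i)}+\omega\big)^2. \tag{4}
$$

*Step 4: integration.* We use the following result of [15], [16]. If $X$ has finite second moments and $Y_i=\sqrt{\gamma_i}X_i+Z_i$, then $I(X;Y)$, measured in nats, is continuous in $\gamma$ and has gradient with entries $\frac12\mathbb E\operatorname{Var}(X_i\mid Y)$.

Apply this conditionally on $M$, along the path $\gamma_i(s)=1/d_i(s)-1$. The derivative of $\gamma_i$ is $-1/(s^2\delta_i^2)$ for $s<\delta_i^{-2}$ and zero afterwards. In bits, (4) gives

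$$
I(a;b\mid M)=\frac{\log_2e}{2}\sum_i\int_1^{\delta_i^{-2}}\frac{\mathbb E\operatorname{Var}(a_i\mid M,Y^s)}{s^2\delta_i^2}\,ds
\le\mathcal I\sum_i\pi_i\frac{(\sqrt{\mathcal E(q_i)}+\omega)^2}{\delta_i^2}.
$$

Since $M$ is a function of $a$, the left side equals $(1-\theta)\mathcal I$. Minkowski's inequality now gives

$$
\Big(\sum_i\pi_i\,\mathcal E(q_i)/\delta_i^2\Big)^{1/2}\ge\big(\sqrt{1-\theta}-\omega/\delta\big)_+ .
$$

The square of the right side is at least $1-\theta-2\omega/\delta$. ∎

### Proof of Lemma 2

We may assume that the left side is at most 1, so that $\|k-h\|\le\Lambda^{-1/2}$. Put $\tau=\delta^{-1}\sqrt{\eta/\Lambda}$, and take $\Lambda$ large enough that $\tau\le1$. Since $\pi_i(1+K_i)\le\eta/\delta^2$, the triangle inequality gives $\sqrt{G(g,h)}\le\sqrt{G(g,k)}+\tau$. Hence $G(g,k)\ge G(g,h)-3\tau$.

The choice $g_i=(b_i+K_i\mathbb E[h_i\mid b])/(1+K_i)$ minimizes $G(g,h)$, and the minimum is

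$$
\sum_i\pi_i\Big(\frac{\eta\rho_i^2}{\delta_i^2}\mathcal E(h_i)+\big\|\mathbb E[h_i\mid b]-b_i\big\|^2\Big). \tag{5}
$$

Define

$$
\alpha=\sum_i\pi_i\rho_i\mathbb E[h_ia_i],\qquad \beta=\sum_i\pi_i\rho_i^2\,\mathcal E(h_i)/\delta_i^2 .
$$

We have $\mathbb E[h_ib_i]=\rho_i\mathbb E[h_ia_i]$. Projecting $\mathbb E[h_i\mid b]-b_i$ onto $b_i$ and using Jensen's inequality gives

$$
G(g,h)\ge\eta\beta+(1-\alpha)^2 .
$$

Let $\lambda=\eta+\theta$. Apply Lemma 1 to the vectors with coordinates $\lambda\rho_ih_i$ and $\lambda\rho_ik_i$. Since $\mathcal E(a_i)=\delta_i^2$ and $\mathbb E\operatorname{Cov}(a_i,h_i\mid b)=\delta_i^2\mathbb E[h_ia_i]$, we obtain

$$
1-2\lambda\alpha+\lambda^2\beta\ge1-\theta-2\omega/\delta,
$$

where

$$
\omega\le(\eta+1)e^{2T^2/\delta^2}\Lambda^{-1/2}+2\|a\mathbf 1_{|a|>T}\|.
$$

Eliminating $\beta$ and using $\lambda\ge\eta$,

$$
G(g,h)\ge(1-\alpha)^2+\frac{2\eta\alpha}{\lambda}-\frac{\eta\theta}{\lambda^2}-\frac{2\omega}{\eta\delta}
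=\Big(\alpha-\frac\theta\lambda\Big)^2+\frac\eta\lambda-\frac{2\omega}{\eta\delta}.
$$

It remains to make $3\tau+2\omega/(\eta\delta)\le\zeta$. By the Gaussian tail bound, some $T$ with $T^2=O(\ln(2/\delta))$ makes the tail contribution at most $\zeta/2$. Some $\Lambda$ with $\ln\Lambda=O(\delta^{-2}\ln(2/\delta))$ then does the same for the other terms. ∎

### Proof of Theorem 1

*The instance.* Let $x_1=(a,\bar h)$, $x_2=(b,\bar g,\bar k)$ and $u_2=(u_{21},u_{22})$. Each component, and $u_1$, lies in $\mathbb R^r$. At every time, $(a(t),b(t))$ is a fresh canonical pair with the prescribed correlations. The other states obey

$$
\bar h(t+1)=u_1(t),\qquad \bar g(t+1)=b(t)+u_{21}(t),\qquad \bar k(t+1)=\bar g(t)+u_{22}(t),
$$

with independent noise of variance $\sigma^2$ added to each coordinate. Then $A^3=0$, $V\succ0$, and the canonical correlations are as required.

Take $\Lambda$ from Lemma 2 with $\zeta/2$ in place of $\zeta$. Set $S=Q$ and

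$$
x'Qx=2\Lambda|\bar k-\bar h|^2+\sigma^2|x|^2,\qquad
u'Ru=\sigma^2|u_1|^2+\sum_i\pi_i(1+K_i)\Big(\frac{u_{21,i}^2}{K_i}+u_{22,i}^2\Big).
$$

*Lower bounds.* Consider any law of finite cost. For $0\le t\le N-2$, put

$$
h^t=u_1(t+1),\qquad g^t=b(t)+u_{21}(t),\qquad k^t=g^t+u_{22}(t+1).
$$

Then $\bar k(t+2)-\bar h(t+2)=k^t-h^t+e$, where $e$ is noise with $\|e\|^2=3r\sigma^2$. Since $2|z+e|^2\ge|z|^2-2|e|^2$,

$$
J\ge\sum_{t=0}^{N-2}\big(G(g^t,k^t)+\Lambda\|k^t-h^t\|^2-6\Lambda r\sigma^2\big), \tag{6}
$$

where the $t$-th term uses $b=b(t)$.

Fix $t$, and condition on $\xi$ and on all noise other than $(a(t),b(t))$. This fixes the earlier messages and the code used at time $t$. Because the plant is block diagonal:

- $M=m(t)$ and $h^t$ are functions of $a(t)$;
- $g^t$ is a function of $b(t)$;
- $k^t$ is a function of $(b(t),M)$.

So Lemma 2 applies conditionally. By Kraft's inequality, $I(M;b(t))\le H(M)$ is at most the conditional expected length of $m(t)$.

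The function $\theta\mapsto\eta/(\eta+\theta)$ is convex and decreasing. Averaging over the conditioning and over $t$ in (6) therefore proves (1), provided $6\Lambda r\sigma^2\le\zeta/2$.

Taking $\ell=0$ bounds $J^0$ from below. With the unlimited link, the same argument applies with $M=a(t)$ and $\theta=1$, which bounds $J^*$ from below.

*Upper bounds.* Without the link, take $h^t=k^t=0$. With the unlimited link, take

$$
h_i^t=k_i^t=\frac{a_i(t)}{\rho_i(1+\eta)}.
$$

In both cases choose $g^t$ to attain (5), and set $u_1(0)$, $u_{22}(0)$ and $u_{21}(N-1)$ to zero. These laws are linear and admissible. Expression (5) equals $1$ for the first and $\eta/(1+\eta)$ for the second.

The remaining cost is $O(\Lambda\sigma^2N)$. For fixed $r$ and $\eta$, the constant is independent of $N$ and stays bounded as the $\rho_i$ tend to 1. Taking $\sigma^2$ to be a small multiple of $\zeta/\Lambda$ completes the proof. ∎

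### Proof of Lemma 3

There are matrices $P_0$ and $P$ such that $J=\|P_0v+Pp\|^2$.

With the unlimited link, and under any law, Player 1's information is equivalent to $(v_1(0:t),\xi)$. Player 2's is equivalent to $(v_1(0:t-1),v_2(0:t),\xi)$. The admissible square-integrable $p$ thus form a linear space, which contains every finite-rate law of finite cost.

The cost is minimized on this space at $Dv$, since fixing $\xi$ shows that randomization cannot help. By orthogonality,

$$
J-J^*=\|P(p-Dv)\|^2. \tag{7}
$$

Taking $p=0$ gives $J_F-J^*=\|PDv\|^2$. Taking $p=D\hat v$ gives $J-J^*=\|PD(\hat v-v)\|^2\le\varepsilon\|PDv\|^2$. ∎

### Proof of Lemma 4

Let the dither $U$ be uniform on $[0,1/L)$. Let $U+j/L$ be the point of $U+\mathbb Z/L$ nearest to $\varphi$, and put $\nu=\varphi-U-j/L$. Given the noise and the earlier dithers, $\varphi$ is fixed, so $\nu$ has the stated uniform law.

Player 1 sends $j$ modulo $4L^2$. By periodicity, Player 2 can compute

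$$
f(\varphi+z-U-j/L)=f(z+\nu).
$$

The function $\psi$ is 2-Lipschitz and equals $\nu$ on $[-L/2,L/2]$. Thus, almost everywhere,

$$
|\psi(y)|\le\tfrac1{2L}+2|y|\mathbf 1_{|y|>L/2},\qquad |\dot\psi(y)|\le2\cdot\mathbf 1_{|y|>L/2}.
$$

Since $\mathbf 1_{|y|>L/2}\le4y^2/L^2$, both second moments are $O(L^{-2})$. ∎

### Proof of Theorem 2

Choose $F$ with $J_F-J^*\le2(J^0-J^*)$. Pad $a$ or $b$ to length $n$ with independent Gaussian coordinates drawn from $\xi$, and set $\rho_i=0$, $\delta_i=1$ for $i>r$. We treat each coordinate and time separately and drop the indices.

*The surrogate.* At time $t$, Player 2 observes $\varphi+b$. Here $\varphi$ is the corresponding canonical coordinate of $A_{21}x_1(t-1)+B_{21}u_1(t-1)$, which Player 1 knows at time $t-1$. By Lemma 4, a symbol included in $m(t-1)$ gives Player 2

$$
\hat b=f(b+\nu).
$$

At $t=0$ we have $\varphi=0$, so no symbol is needed.

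Player 1 rounds $f(a+\nu)$, with the same $\nu$, to the nearest multiple of $\delta/L$, breaking ties toward zero. It includes the result $\hat a$ in $m(t)$. This takes at most $3L^2/\delta$ values. The pairs $(\hat a,\hat b)$ form a surrogate.

*Its error.* The errors are $e_a=\psi(a)+e_0$ and $e_b=\psi(b)$, where $|e_0|\le\delta/(2L)$. For fixed $\nu$, let $\hat\psi_j$ be the Hermite coefficients of $\psi$. Then

$$
\mathbb E(\psi(a)-\psi(b))^2=2\sum_j(1-\rho^j)\hat\psi_j^2\le2(1-\rho)\sum_jj\hat\psi_j^2=2(1-\rho)\,\mathbb E\dot\psi(b)^2 .
$$

Let $V_\rho$ be the covariance of $(a,b)$, and let $e=(e_a,e_b)$. By Lemma 4 and $\delta^2\le2(1-\rho)$,

$$
\mathbb E\,e'V_\rho^{-1}e=\frac{\mathbb E(e_a+e_b)^2}{2(1+\rho)}+\frac{\mathbb E(e_a-e_b)^2}{2(1-\rho)}=O(L^{-2}).
$$

Therefore $\mathbb Eee'\preceq O(L^{-2})V_\rho$, with an absolute constant.

The error $e$ is an odd function of $(a,b,\nu)$. These triples are symmetric, and independent across coordinates and times. Errors belonging to different pairs are therefore orthogonal, and

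$$
\mathbb E(\hat v-v)(\hat v-v)'\preceq O(L^{-2})\,\mathbb Evv'.
$$

By Lemma 3, some $L=O(\varepsilon^{-1/2})$ recovers $1-\varepsilon$. Each message takes at most $\prod_{i\le n}(12L^4/\delta_i)$ values, so $\mathcal I+\ell_\varepsilon$ bits suffice. ∎

### Proof of Theorem 3

*(a)* Choose $F$ as in the previous proof. Player 2 now observes $b$ exactly, so set $\hat b=b$. For $i>r$, use Lemma 4 with $z=a_i$ and $\varphi=-a_i$. This gives both players a common value $\hat a_i=\check a_i$.

For $i\le r$, Player 1 rounds $a_i$ to the nearest multiple $\hat a_i$ of $\delta_i/L$. It sends the index modulo $2L(T+1)$, for an integer $T$. Player 2 selects the grid point $\check a_i$ with that residue which is nearest to $\rho_ib_i$.

Put $z=(a_i-\rho_ib_i)/\delta_i$, which is standard Gaussian. Then $|\hat a_i-\rho_ib_i|\le\delta_i(|z|+1)$. Consequently $\check a_i=\hat a_i$ when $|z|<T$, and always $|\check a_i-\hat a_i|\le2\delta_i(|z|+1)$. For some $T=O(\sqrt{\ln(\kappa L)})$,

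$$
\mathbb E(\check a_i-\hat a_i)^2\le\frac{\delta_i^2}{\kappa L^2}.
$$

Let $e$ be the stacked sequence with canonical coordinates $(\check a-\hat a,0)$. As before, the errors have mean zero and are independent across coordinates and times. Since $\operatorname{diag}(\delta_i^2,0)\preceq V_{\rho_i}$,

$$
\mathbb E(\hat v-v)(\hat v-v)'\preceq O(L^{-2})\,\mathbb Evv',\qquad \mathbb Eee'\preceq(\kappa L^2)^{-1}\mathbb Evv'.
$$

Let Player 1 use $\hat a$ and Player 2 use $\check a$. Then $p=D\hat v+(0,(De)_2)$.

The plant and $F$ are block diagonal, so $p_i$ affects only $(x_i,u_i)$. Deleting a block of a vector increases a quadratic form of condition number $\kappa$ by a factor of at most $\kappa$. Hence $|P(0,p_2)|^2\le\kappa|Pp|^2$ for every vector $p$. By (7),

$$
\sqrt{J-J^*}\le\|PD(\hat v-v)\|+\sqrt\kappa\,\|PDe\|=O(L^{-1})\sqrt{J_F-J^*}.
$$

Take $L=O(\varepsilon^{-1/2})$. Since $\ln(\kappa L)\le L\ln\kappa$, each correlated coordinate uses at most $\frac12\log_2\ln\kappa+2\log_2L+O(1)$ bits. Each other coordinate uses $2\log_2L+2$ bits. This proves (a).

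*(b)* Fix $0<\theta<1-\varepsilon$ and $\gamma\in(0,1)$. As in Corollary 1, choose $\eta$ and $\zeta$, depending only on $\theta$ and $\varepsilon$, so that Theorem 1 rules out recovering $1-\varepsilon$ at rate $\theta\mathcal I$.

Take $\delta_i^{-2}=(\ln\kappa)^{1-\gamma}$ for all $i$. For large $\kappa$, Theorem 1 applies with $K_i\ge1$, and Lemma 2 gives $\ln\Lambda=o(\ln\kappa)$. Since $\sigma^{-2}=O(\Lambda)$, the matrices $Q,R,S$ have condition numbers $\kappa^{o(1)}\le\kappa$. Finally,

$$
\mathcal I=(1-\gamma)\frac r2\log_2\ln\kappa .
$$

Letting $\theta\uparrow1-\varepsilon$ and $\gamma\downarrow0$ proves (b). ∎

### Proof of Proposition 1

With $u=Fy+p$, the difference $y-y^o$ is a strictly causal, lower block triangular linear function of $p$. The proof of Lemma 3 therefore applies with the players' information expressed through $y^o$, and with optimum $p=Dy^o$.

Write $\operatorname{Cov}(y_1^o\mid y_2^o)=\Gamma\Gamma'$ with $\Gamma$ lower triangular. Player 1 can compute $s=\Gamma^{-1}y_1^o$ causally. It quantizes each coordinate with subtractive dither and step $\sqrt{12\varepsilon}$, and sends the result $\hat s=s+\nu$. The vector $\nu$ is independent of $y^o$ and has independent uniform coordinates of variance $\varepsilon$.

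Put $\hat y_1=\Gamma\hat s$. At time $t$, Player 2 knows $p(0:t-1)$, so it recovers $y_2^o(0:t)$ exactly. Thus $(\hat y_1,y_2^o)$ is a surrogate. Its error covariance is

$$
\varepsilon\operatorname{diag}(\Gamma\Gamma',0)\preceq\varepsilon\operatorname{Cov}(y^o),
$$

which gives the cost bound.

For dithered uniform quantization, $H(\hat s\mid\xi)$ equals the differential entropy of $s+\nu$ minus that of $\nu$ [19]. The matrix $\operatorname{Cov}(s)$ dominates the identity, and $\frac12\log_2\det\operatorname{Cov}(s)=\mathcal I_F$. The Gaussian bound on differential entropy gives

$$
H(\hat s\mid\xi)\le\mathcal I_F+\frac{Nn_y}{2}\log_2\frac{2\pi e(1+\varepsilon)}{12\varepsilon}\le\mathcal I_F+\frac{Nn_y}{2}\log_2\frac3\varepsilon .
$$

Coding each step conditionally on $\xi$ and on earlier messages adds at most one bit per step. ∎

### Proof of Theorem 4

Both patterns are partially nested, and the proof of Lemma 3 applies with the corresponding noise histories. Choose $F$, pad, and drop indices as in the proof of Theorem 2.

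*The $(1,0)$ pattern.* With the unlimited link, Player 1 knows $v(0:t)$ and Player 2 knows $(v(0:t-1),v_2(t))$. At finite rate, Player 1 still knows everything Player 2 does. At time $t-1$ it therefore knows the offset $\varphi$, a canonical coordinate of the second block of $Ax(t-1)+Bu(t-1)$. Lemma 4 gives both players $\hat b=f(b+\nu)$ at time $t$.

At time $t$, Player 1 also knows $z=(a-\rho b)/\delta$. A second use of Lemma 4, with offset $-z$, produces an approximation $\hat z$. Player 1 knows it at time $t$, and Player 2 at time $t+1$. Set $\hat a=\rho\hat b+\delta\hat z$.

*The $(0,\infty)$ pattern.* With the unlimited link, Player 1 knows $v_1(0:t)$ and Player 2 knows $v(0:t)$. Lemma 4 with offset $-a$ gives both players $\hat a$ at time $t$.

Put $z=(b-\rho a)/\delta$, and let $\varphi$ be as in the proof of Theorem 2. Player 2 observes

$$
\frac{\varphi+b}{\delta}=\frac{\varphi+\rho a}{\delta}+z,
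$$

and Player 1 knows the first term on the right. A second use of Lemma 4 gives Player 2 an approximation $\hat z$ at time $t$. Set $\hat b=\rho\hat a+\delta\hat z$.

In each pattern, independent standard Gaussian coordinates of $v$ are reproduced with independent, zero-mean errors of variance $O(L^{-2})$. So Lemma 3 applies with $L=O(\varepsilon^{-1/2})$. Each message takes at most $(4L^2)^{2n}$ values, so $\ell_\varepsilon$ bits suffice. ∎

## References

[1] N. Nayyar, D. Kalathil and R. Jain, "Optimal decentralized control with asymmetric one-step delayed information sharing," arXiv:1309.6376.

[2] R. Radner, "Team decision problems," *Ann. Math. Statist.*, vol. 33, 1962.

[3] H. S. Witsenhausen, "A counterexample in stochastic optimum control," *SIAM J. Control*, vol. 6, 1968.

[4] Y.-C. Ho and K.-C. Chu, "Team decision theory and information structures in optimal control problems, Part I," *IEEE Trans. Automat. Control*, vol. 17, 1972.

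[5] B.-Z. Kurtaran and R. Sivan, "Linear-quadratic-Gaussian control with one-step-delay sharing pattern," *IEEE Trans. Automat. Control*, vol. 19, 1974.

[6] L. Lessard and A. Nayyar, "Structural results and explicit solution for two-player LQG systems on a finite time horizon," arXiv:1303.3256.

[7] A. Lamperski and L. Lessard, "Optimal decentralized state-feedback control with sparsity and delays," *Automatica*, vol. 58, 2015.

[8] H. You and K. Zhang, "Joint communication-control strategy optimization with partially nested information structures: The linear-quadratic case," arXiv:2608.13535.

[9] V. Kostina and B. Hassibi, "Rate-cost tradeoffs in control," arXiv:1612.02126.

[10] O. Sabag, P. Tian, V. Kostina and B. Hassibi, "Reducing the LQG cost with minimal communication," arXiv:2109.12246.

[11] P. Grover and A. Sahai, "Implicit and explicit communication in decentralized control," arXiv:1010.4854.

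[12] Y. Steinberg, "Coding and common reconstruction," *IEEE Trans. Inf. Theory*, vol. 55, 2009.

[13] A. Lapidoth, A. Malär and M. Wigger, "Constrained source coding with side information," arXiv:1301.5109.

[14] P. Gács and J. Körner, "Common information is far less than mutual information," *Probl. Control Inf. Theory*, vol. 2, 1973.

[15] D. Guo, S. Shamai and S. Verdú, "Mutual information and minimum mean-square error in Gaussian channels," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

[16] D. P. Palomar and S. Verdú, "Gradient of mutual information in linear vector Gaussian channels," *IEEE Trans. Inf. Theory*, vol. 52, 2006.

[17] V. S. Borkar and S. K. Mitter, "LQG control with communication constraints," in *Communications, Computation, Control, and Signal Processing*, Kluwer, 1997.

[18] R. Zamir, S. Shamai and U. Erez, "Nested linear/lattice codes for structured multiterminal binning," *IEEE Trans. Inf. Theory*, vol. 48, 2002.

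[19] R. Zamir and M. Feder, "On universal quantization by randomized uniform/lattice quantizers," *IEEE Trans. Inf. Theory*, vol. 38, 1992.
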